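# The Efficiency Bound for Robust Learning of Optimal Treatment Decisions with NP-Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Song and Lu (2016) showed that a sparse linear treatment rule can be estimated at the parametric rate when the number of covariates is of non-polynomial (NP) order and the model for the baseline response is wrong. Their asymptotic variance contains an extra term that grows with the error of that model. This leaves two questions: (i) how much of the extra variance is unavoidable when the baseline cannot be learned consistently; (ii) which estimator pays no more than that.

We answer both with exact constants, for an arbitrary class of baselines and error laws subject only to moment bounds. The efficiency bound is determined by the least Fisher information among mixtures of the joint laws of the $n$ untreated responses. For a constant effect, a constant propensity score $\pi$ and Gaussian errors, it equals $\sigma^2/\{\pi(1-\pi)(1-\rho)\}$, where $\rho$ is the normalized minimax risk for denoising the baseline. The class need not be convex, smooth, sparse or learnable, and the design is deterministic. One estimator attains the bound to any prescribed accuracy, for all quadratic losses and for $e^{o(n)}$ classes at once, with an unknown sparse propensity score. We also obtain the exact bound for the optimal value. The loss of efficiency of two-step least squares can be arbitrarily large.

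## 1 Introduction

A treatment regime uses a patient's covariates to choose a treatment. The best regime depends on the response only through the contrast between treatments. $A$-learning (Murphy, 2003; Robins, 2004) therefore models the contrast and the propensity score, and treats the baseline response as a nuisance. This is attractive when there are many prognostic factors, since the baseline may depend on all of them while only a few modify the effect of treatment.

Lu, Zhang and Zeng (2013) combined this idea with variable selection. Shi, Song and Lu (2016) extended it to NP dimensionality and an estimated propensity score, and Shi, Fan, Song and Lu (2018) to several stages. These estimators remain consistent under a wrong baseline model, but their precision suffers. In Theorem 3 of Shi, Song and Lu (2016), the standardized covariance is $\sigma^2I+\Sigma_{22}$, where $\Sigma_{22}$ is quadratic in the error of the working model. Classical semiparametric theory does not say whether such a term is necessary. Its bound is $\sigma^2I$ under Gaussian errors, and the usual estimators that attain it need a consistent estimate of the baseline (Chernozhukov et al., 2018).

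Robins and Ritov (1997) called for an asymptotic theory suited to nuisance functions that cannot be learned. Wager et al. (2016) related the variance of regression adjustment to prediction error. The closest work is that of Mou, Wainwright and Bartlett (2022). For linear functionals with a known propensity score, they proved that an unlearnable part of the outcome regression adds to the minimax risk. Their bounds match up to constant factors, and they leave sharp constants open. Since the excess here has the same order as the classical variance, a constant factor is exactly what separates efficient from inefficient procedures. Wang and Shah (2024) and Liu, Wang and Wang (2023) obtained root-$n$ estimators with a sparse propensity score and an arbitrary outcome regression. The latter also leave the efficiency bound open.

In this paper we find the bound in the model of Shi, Song and Lu (2016), for every class of baselines. Its simplest form arises when the effect and the propensity score are constant, the errors are $N(0,\sigma^2)$, and the vector of baseline means lies in a set $\mathcal H\subset\mathbb R^n$. The minimax asymptotic variance is then

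$$
\frac{\sigma^2}{\pi(1-\pi)(1-\rho)},\qquad 
\rho=\lim_n\frac1{n\sigma^2}\inf_{\hat h}\sup_{h\in\mathcal H}E\|\hat h(h+e)-h\|^2, \tag{1}
$$

provided the limit exists and is right-continuous in $\sigma$. The general theorem needs no such proviso. It also allows non-Gaussian errors, a growing number of effect modifiers and an unknown propensity score.

Formula (1) contains the semiparametric bound and the degrees-of-freedom penalty of least squares as special cases. The general theorem also contains the minimax variance of Huber (1964). Links between denoising risk and Fisher information go back to Brown (1971), Bickel (1981) and Bickel and Collins (1983). Donoho, Johnstone and Montanari (2013) use minimax denoising risk to describe phase transitions in compressed sensing.

Our estimator belongs to the tradition of Rosenbaum (2002): remove a hypothesized effect, transform the adjusted responses, and correlate the result with treatment. Ghosh et al. (2021) and Athey et al. (2023) study transformations based on ranks and on a univariate score. For Gaussian designs and convex penalties, Bellec and Zhang (2023) obtain sandwich variances with the degrees of freedom in the denominator, as ours have.

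There are two challenges in reaching the bound for an arbitrary class. First, the optimal transformation acts on all $n$ responses jointly and may be very unstable, so the estimating equation cannot be linearized. Second, one transformation must be optimal for every direction of the parameter while also removing the bias from the estimated propensity score. Proposition 3.1 deals with both.

Section 2 describes the estimator. Section 3 gives the lower bound, and Section 4 the oracle properties and the matching upper bound. Section 5 treats the value function, Section 6 computes examples, and Section 7 concludes. Proofs are in the Appendix.

## 2 Method

The design $X=(x_1,\dots,x_n)^T\in\mathbb R^{n\times p}$ is deterministic. We observe treatments $A_i\in\{0,1\}$ and responses

$$
Y_i=U_i+A_ix_i^T\beta_0,\qquad U_i=h_i+e_i, \tag{2}
$$

where $h_i=EU_i$ is the baseline. The $A_i$ are independent of one another and of $U=(U_1,\dots,U_n)^T$, with

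$$
\Pr(A_i=1)=\pi_i=\exp(x_i^T\alpha_0)/\{1+\exp(x_i^T\alpha_0)\}.
$$

The optimal regime is $I(x^T\beta_0>0)$. Write $W_i=A_i-\pi_i$ and $\Delta_i=\pi_i(1-\pi_i)$.

The nonempty set $S$ of effect modifiers is either the unknown support of $\beta_0$ or a prespecified set containing it. Let $s_\beta=|S|$, let $z_i$ be the subvector of $x_i$ indexed by $S$, and let $s$ be a known upper bound on $\|\alpha_0\|_0+s_\beta$. We take $p\ge n$; otherwise $\log p$ should be read as $\log n$.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\circ$ the componentwise product. The letter $\xi$ denotes a $N(0,I_n)$ vector independent of everything else. The constant $K\ge1$ is the one in the conditions of Appendix A.

In the first step, each subject enters a pilot sample $I_0$ independently with probability $\eta=\eta_n\to0$. The remaining subjects form $I_1$. Compute

$$
\hat\alpha\in\mathop{\arg\min}_{\|X\alpha\|_\infty\le K}\ \frac1{\eta n}\sum_{I_0}\{\log(1+e^{x_i^T\alpha})-A_ix_i^T\alpha\}+\lambda_1\|\alpha\|_1, \tag{3}
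$$

with fitted values $\hat\pi_i$ and $\hat\Delta_i=\hat\pi_i(1-\hat\pi_i)$. Then compute a Dantzig selector, as in Shi, Fan, Song and Lu (2018):

$$
\check\beta\in\arg\min\Big\{\|\beta\|_1:\Big\|\frac1{\eta n}\sum_{I_0}x_i(A_i-\hat\pi_i)(Y_i-A_ix_i^T\beta)\Big\|_\infty\le\lambda_2\Big\}. \tag{4}
$$

Here $\lambda_1=C_1\{\log p/(\eta n)\}^{1/2}$ with $C_1=C_1(K)$ large, and $\lambda_2=\eta^{-1}(s\log p/n)^{1/2}$. Put $\check\beta=0$ if (4) is infeasible. Let $\hat S=S$ if $S$ is prespecified, and $\hat S=\{j:|\check\beta_j|>n^{-1/4}\}$ otherwise. Obtain $\tilde\beta$ from $\check\beta$ by setting the coordinates outside $\hat S$ to zero.

The second step uses a map $f$, which we call a filter, with values in the convex set

$$
\mathcal C=\Big\{v\in[-B,B]^n:\ \Big|\sum_{I_1}\hat\Delta_ix_{ij}x_{ik}v_i\Big|\le BK^2\sqrt{n\log p}\ \text{ for all } j\in\hat S,\ k\le p\Big\}. \tag{5}
$$

These constraints remove the first-order effect of $\hat\alpha$, as the balancing constraints of Wang and Shah (2024) do.

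**Condition 2.1.** The map $f:\mathbb R^n\to\mathcal C$ is $L$-Lipschitz and depends on the data only through $(I_0,\hat\alpha,\hat S)$. The constants $B\ge1$, $L$ and the bandwidth $\tau>0$ do not depend on $n$.

Define

$$
\psi(y)=\tau^{-1}Ef(y+\tau\xi),\qquad D_i(y)=\frac{\partial\psi_i(y)}{\partial y_i}=\tau^{-2}E\{\xi_if_i(y+\tau\xi)\}, \tag{6}
$$

where the expectations are over $\xi$. With $R_i=Y_i-A_ix_i^T\tilde\beta$, and with $z_i$ formed from $\hat S$, the estimator is

$$
\hat\beta_{\hat S}=\tilde\beta_{\hat S}+\hat H^{-1}\frac1n\sum_{I_1}(A_i-\hat\pi_i)\psi_i(R)z_i,\qquad \hat\beta_{\hat S^c}=0. \tag{7}
$$

Its covariance is estimated by $\hat\Sigma/n$, where

$$
\hat H=\frac1n\sum_{I_1}\hat\Delta_iD_i(R)z_iz_i^T,\qquad 
\hat\Omega=\frac1n\sum_{I_1}\hat\Delta_i\psi_i(R)^2z_iz_i^T,\qquad 
\hat\Sigma=\hat H^{-1}\hat\Omega\hat H^{-1}.
$$

If $\hat H$ is singular, put $\hat\beta=\tilde\beta$. One may think of $\psi(R)$ as the residual from a fit of the baseline to all $n$ adjusted responses. The matrix $\hat H$ corrects for the degrees of freedom used by that fit.

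## 3 Non-asymptotic information bound

### 3.1 The baseline model

Prior knowledge about the baseline and the errors is expressed by a set $\mathcal Q$ of possible laws for $U$. It may depend on $n$ and $X$ in any way.

**Condition 3.1.** The set $\mathcal Q$ is nonempty. Under each of its members the $U_i$ are independent, $E\|U\|^2\le Kn$ and $\max_iEe_i^4\le K$.

Let $\mathcal Q^r$ consist of the translates of members of $\mathcal Q$ by vectors of norm at most $r\sqrt n$. We measure risk over $\mathcal Q^r$ and let $r\downarrow0$ after $n\to\infty$. This asks for a minimal amount of robustness. If the baseline were known exactly, one could discard the control group, but an arbitrarily small error in it would then ruin root-$n$ estimation.

Let $\operatorname{co}\mathcal Q$ be the set of finite mixtures of members of $\mathcal Q$. These are mixtures of laws on $\mathbb R^n$, so their coordinates are usually dependent. For $U\sim Q\in\operatorname{co}\mathcal Q$ and $\varepsilon\in(0,1]$, let $q$ be the density of $U+\varepsilon\xi$. Define

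$$
J_i(Q,\varepsilon)=\int\frac{(\partial_iq)^2}{q},\qquad 
M(Q,\varepsilon)=\frac1n\sum_{i=1}^n\Delta_iJ_i(Q,\varepsilon)z_iz_i^T. \tag{8}
$$

For a positive semidefinite $s_\beta\times s_\beta$ matrix $G=G_n$, put

$$
v_n(G,\varepsilon)=\sup_{Q\in\operatorname{co}\mathcal Q}\operatorname{tr}\{GM(Q,\varepsilon)^{-1}\},\qquad 
v^*(G)=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}v_n(G,\varepsilon). \tag{9}
$$

We will show that $v^*(G)$ is the efficiency bound for the loss

$$
\ell_G=n(\hat\beta-\beta_0)_S^TG(\hat\beta-\beta_0)_S .
$$

Fisher information is convex in the law and decreases under convolution, so the limit in $\varepsilon$ exists. Since $E(\xi_i\mid U+\varepsilon\xi)=-\varepsilon\,\partial_i\log q$, we have $J_i\le\varepsilon^{-2}$.

The Cramér–Rao inequality gives $J_i\ge(EU_i^2+\varepsilon^2)^{-1}$. For a unit vector $u$ and $t_i=z_i^Tu$, the Cauchy–Schwarz and Hölder inequalities then give

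$$
\sum_iJ_it_i^2\ge\frac{(\sum_i|t_i|)^2}{(K+1)n}\ge\frac{(\sum_it_i^2)^3}{(K+1)n\sum_it_i^4}.
$$

Under Condition A.1, therefore,

$$
M(Q,\varepsilon)\succeq c_KI\quad\text{for a constant }c_K>0. \tag{10}
$$

### 3.2 The lower bound

**Theorem 1 (Information bound).** Assume Conditions 3.1 and A.1. Let $\operatorname{tr}G=1$, let $\beta^*$ be supported on $S$, and let $m>0$ satisfy $Km^2s_\beta\le\varepsilon^2n$. Every estimator, including one that uses $\alpha_0$, $S$ and $\beta^*$, satisfies

$$
\sup E\min(\ell_G,4m^2)\ \ge\ \sup_{Q\in\operatorname{co}\mathcal Q}\operatorname{tr}\big[G\{M(Q,\varepsilon)+10m^{-2}I\}^{-1}\big]-4m^2e^{-n/2}.
$$

The supremum on the left is over laws of $U$ in $\mathcal Q^{3\varepsilon}$ and over $\beta_0$ supported on $S$ with $\|\beta_0-\beta^*\|\le m(s_\beta/n)^{1/2}$.

**Remark 3.1.** The classical bound perturbs the baseline along a finite-dimensional submodel. Theorem 1 averages over the whole class, and so detects uncertainty about the baseline that the sample cannot resolve.

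### 3.3 Stable filters

A minimax argument produces a filter that matches $J_i$ in expectation, but gives no control of its smoothness. It also produces a different filter for each weighting of the subjects. The next result merges exponentially many such filters into one whose Lipschitz constant does not depend on $n$.

For $a\in[0,1]^n$ put $\Lambda_a(\theta,w)=\sum_ia_i(\theta_i^2-2\theta_iw_i)$. Up to a term free of $\theta$, this is the weighted squared distance from $\theta$ to $w$.

**Proposition 3.1.** Fix $B\ge1$ and $\gamma\in(0,1/4]$, and let $\sigma_0^2=1-3\gamma^2$. There exist $L$, $\kappa>0$ and $n_0$, depending only on $(B,\gamma)$, such that the following holds for $n\ge n_0$.

Let $\mathcal C\subset[-B,B]^n$ be closed and convex, with $\Pr\{\operatorname{dist}(\xi,\mathcal C)\le\gamma\sqrt n\}\ge1/2$. For $k\le N\le e^{\kappa n}$, let $a^k\in[0,1]^n$ and let $f^k:\mathbb R^n\to[-B,B]^n$ be Borel. Then there is an $L$-Lipschitz map $f:\mathbb R^n\to\mathcal C$ such that, for all $\mu\in\mathbb R^n$ and all $k$,

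$$
E\Lambda_{a^k}\{f(\mu+\sigma_0\xi),\xi\}\le E\Lambda_{a^k}\{f^k(\mu+\xi),\xi\}+34B\gamma n. \tag{11}
$$

## 4 Oracle properties

Conditions A.1–A.3 require overlap, a bounded design with restricted eigenvalue and fourth-moment bounds, and $s_\beta s\log p=o(\sqrt n)$. When $S$ is unknown they also require a minimal signal. Asymptotic statements hold along every sequence of parameters and laws satisfying the conditions, and hence uniformly over them.

### 4.1 Asymptotic distributions

Let $\mathcal F$ be generated by $U$, $I_0$ and $(A_i)_{i\in I_0}$. Using the filter built from $S$, define the $\mathcal F$-measurable matrices

$$
H_0=\frac1n\sum_{I_1}\Delta_iD_i(U)z_iz_i^T,\qquad 
\Omega_0=\frac1n\sum_{I_1}\Delta_i\psi_i(U)^2z_iz_i^T,\qquad 
\Sigma_0=H_0^{-1}\Omega_0H_0^{-1}.
$$

**Theorem 2 (Oracle property).** Assume Conditions 2.1 and A.1–A.3, and $E\|U\|^2=O(n)$. Suppose that $H_0\succeq c_0I$ with probability tending to 1, for some $c_0>0$. Then:

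(a) $\Pr(\hat S=S)\to1$, $\|\hat\Sigma-\Sigma_0\|=o_p(1)$, and

$$
\|\sqrt n(\hat\beta-\beta_0)_S-\zeta_n\|=o_p(1),\qquad 
\zeta_n=H_0^{-1}\frac1{\sqrt n}\sum_{I_1}W_i\psi_i(U)z_i. \tag{12}
$$

(b) For deterministic unit vectors $u=u_n$ such that $u^T\hat\Sigma u$ is bounded away from zero in probability,

$$
\sqrt n\,u^T(\hat\beta-\beta_0)_S/(u^T\hat\Sigma u)^{1/2}\to N(0,1)\quad\text{in distribution.}
$$

**Remark 4.1.** No baseline model appears in Theorem 2. The proof also shows that $\|\hat H-H_0\|=o_p(1)$ without the assumption on $H_0$, so that assumption can be checked from the data. The model $\mathcal Q$ serves only to choose a good filter.

### 4.2 Efficiency

**Theorem 3 (Attainment).** Assume Conditions A.1–A.3, and fix $\varepsilon\in(0,1]$ and $\delta>0$. There are positive constants $r,B,L,\tau$, depending only on $(K,\varepsilon,\delta)$, with the following property.

Let $\mathcal Q_1,\dots,\mathcal Q_N$ satisfy Condition 3.1, with $\log N=o(n)$. For large $n$ there is one filter satisfying Condition 2.1 such that, whenever the law of $U$ lies in $\mathcal Q_k^r$, with probability tending to 1 we have $H_0\succeq c_KI/(2+2\delta)$ and

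$$
\Sigma_0\preceq(1+\delta)M(Q^*,\varepsilon)^{-1}\quad\text{for some }Q^*\in\operatorname{co}\mathcal Q_k. \tag{13}
$$

Consequently, for every fixed $t$ and every $G$ of trace one,

$$
E\min(\ell_G,t)\le(1+\delta)v_n(G,\varepsilon)+o(1),
$$

where $v_n$ is computed from $\mathcal Q_k$.

Theorems 1 and 3 together give the main result. Let

$$
\mathcal R_n(r,t)=\inf_{\hat\beta}\sup E\min(\ell_G,t),
$$

where the supremum is over laws in $\mathcal Q^r$ and over $\beta_0$ satisfying Condition A.3 for the given $S$.

**Corollary 4.1 (The efficiency bound).** Under Conditions 3.1 and A.1–A.3, if $\operatorname{tr}G=1$, then

$$
\boxed{\ \lim_{r\downarrow0}\ \lim_{t\uparrow\infty}\ \limsup_{n\to\infty}\ \mathcal R_n(r,t)=v^*(G).\ } \tag{14}
$$

The value is the same whether or not the estimator may use $\alpha_0$ and $S$.

**Remark 4.2.** Truncating the loss is customary in asymptotic minimax theory. The identity holds along every subsequence. By (13), one estimator serves all losses. Nothing is lost by not knowing the propensity score, or by not knowing which of $e^{o(n)}$ baseline models is correct.

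For Gaussian errors, the bound can be read from a denoising problem. Define

$$
\rho_n(\sigma;a)=\frac1{n\sigma^2}\inf_{\hat h}\sup_{h\in\mathcal H}E\sum_ia_i\{\hat h_i(h+\sigma\xi)-h_i\}^2 .
$$

**Corollary 4.2.** Under the conditions of Corollary 4.1, let $\mathcal Q=\{N(h,\sigma^2I):h\in\mathcal H\}$. Put $\sigma_\varepsilon^2=\sigma^2+\varepsilon^2$ and $a_i(u)=\Delta_i(z_i^Tu)^2$. For $c\ne0$,

$$
\frac{\sigma_\varepsilon^2}{v_n(cc^T,\varepsilon)}=\inf_{u:\,c^Tu=1}\Big\{\frac1n\sum_ia_i(u)-\rho_n(\sigma_\varepsilon;a(u))\Big\}. \tag{15}
$$

When $z_i=1$ and $\pi_i=\pi$, this yields (1).

The next corollary shows that a learnable component of the baseline has no cost.

**Corollary 4.3.** Under the conditions of Corollary 4.1, let $\mathcal G\subset\mathbb R^n$ contain $0$, have radius $O(\sqrt n)$, and be covered by $e^{o(n)}$ balls of radius $o(\sqrt n)$. Enlarging $\mathcal Q$ by all its translates by members of $\mathcal G$ leaves $v^*(G)$ unchanged. This applies to $\mathcal G=\{X\theta:\|\theta\|_0\le s_\theta,\ \|X\theta\|^2\le Kn\}$ whenever $s_\theta\log p=o(n)$.

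## 5 Evaluation of value function

The mean response under the optimal regime is $V_n=n^{-1}\sum_i\{h_i+(x_i^T\beta_0)_+\}$. Following Murphy (2003) and Shi, Song and Lu (2016), we estimate it by $\hat V_n(\hat\beta)$, where

$$
\hat V_n(\beta)=\frac1n\sum_{i=1}^n\{Y_i-A_ix_i^T\beta+(x_i^T\beta)_+\}.
$$

Fix $\beta^*$ supported on $S$. Let $\mathcal B$ be the set of vectors supported on $S$ within distance $n^{-1/3}$ of $\beta^*$, and put

$$
c_n=\frac1n\sum_i\{I(x_i^T\beta^*>0)-\pi_i\}z_i .
$$

**Condition 5.1.** Every member of $\mathcal B$ satisfies Condition A.3, and $n^{-1}\sum_iI(|x_i^T\beta^*|\le t)\le Kt$ for all $t\ge n^{-1/2}$.

**Theorem 4.** Assume Conditions 3.1, 5.1, A.1 and A.2, with $\mathcal Q=\{N(h,\sigma^2I):h\in\mathcal H\}$ and fixed $\sigma>0$. Then

$$
\lim_{r\downarrow0}\lim_{t\uparrow\infty}\limsup_{n\to\infty}\ \inf_{\hat V}\sup_{\mathcal Q^r,\ \beta_0\in\mathcal B}E\min\{n(\hat V-V_n)^2,t\}=\sigma^2+v^*(c_nc_n^T).
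$$

The estimator $\hat V_n(\hat\beta)$, with the filter of Theorem 3, attains this value to any prescribed accuracy.

**Remark 5.1.** The usual form of the value estimator is therefore the right one. Any inefficiency comes from the estimate of $\beta_0$ inserted in it.

## 6 Examples

By Corollary 4.3, an unknown sparse linear term $X\theta$ can be added to the baseline in each example without changing the answer.

**Example 1 (Coordinatewise information).** Suppose that each $U_i$ may have any law in a set $\mathcal P$. Let $I_\varepsilon$ be the infimum of the Fisher information of $F*N(0,\varepsilon^2)$ over $F\in\operatorname{co}\mathcal P$. Each $J_i$ is at least the information of the $i$th marginal, so $J_i\ge I_\varepsilon$. Products of nearly minimizing mixtures approach equality for all $i$ at once. Hence

$$
v_n(G,\varepsilon)=I_\varepsilon^{-1}\operatorname{tr}\Big\{G\Big(\frac1n\sum_i\Delta_iz_iz_i^T\Big)^{-1}\Big\}.
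$$

This is the form of Huber's minimax variance. For $\mathcal P=\{N(0,\sigma^2)\}$, it shows that the variance in Corollary 4.1 of Shi, Song and Lu (2016), where the working model is correct, is efficient.

In the remaining examples $z_i=1$, $\pi_i=\pi$, the errors are $N(0,\sigma^2)$, and $h=X\theta+g$. We report variances multiplied by $\pi(1-\pi)$. On this scale, the variance of two-step least squares in Theorem 3 of Shi, Song and Lu (2016) is $\sigma^2$ plus the empirical variance of the error of the working model. If $g$ has bounded entries with independent random signs, no linear working model with $s_\theta\log p=o(n)$ reduces this below $\sigma^2+\|g\|^2/n-o_p(1)$.

**Example 2 (Dense misspecification).** Let $g$ lie in a given subspace of dimension $\lfloor\varphi n\rfloor$, where $0<\varphi\le1$, with $\|g\|^2\le nm^2$. The asymptotic minimax risk for a ball (Pinsker, 1980) gives $\rho=\varphi m^2/(m^2+\varphi\sigma^2)$. The bound is

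$$
\frac{\sigma^2(m^2+\varphi\sigma^2)}{(1-\varphi)m^2+\varphi\sigma^2}.
$$

For $\varphi<1$ it tends to $\sigma^2/(1-\varphi)$ as $m\to\infty$. For $\varphi=1$ it equals $\sigma^2+m^2$. Thus, when only the mean square of the model error is known, the whole of the term $\Sigma_{22}$ is unavoidable in the worst case.

**Example 3 (Bounded misspecification).** Let $|g_i|\le m$. Then $\rho$ is the normalized minimax risk for a single bounded normal mean. Bickel (1981) showed that $(1-\rho)m^2/\sigma^2\to(3.14159\ldots)^2$ as $m/\sigma\to\infty$. For large $m/\sigma$ the bound is therefore about $m^2/9.87$. Two-step least squares has worst-case variance $\sigma^2+m^2$, and so needs almost ten times as many patients.

**Example 4 (An atypical subgroup).** Let $|g_i|\le m$, with $g_i\ne0$ for at most a fraction $\varphi\in(0,1)$ of the patients. Soft thresholding at $\lambda\sigma$ gives

$$
\rho\le\varphi(1+\lambda^2)+(1-\varphi)E(|\xi_1|-\lambda)_+^2 .
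$$

The right side is below 1 for small $\lambda>0$ and does not depend on $m$. The efficiency bound thus stays bounded as $m\to\infty$, while the two-step variance $\sigma^2+\varphi m^2$ diverges.

## 7 Conclusion

We have found the exact cost of not knowing the baseline when estimating a linear treatment rule and its value. It is determined by the least informative mixture of the laws of the untreated responses. This holds whether or not the baseline can be learned, and whether or not a sparse propensity score must be estimated.

The results have three limitations. First, they use the structure of (2), in which treatment shifts the distribution of the response. They do not cover a model that restricts only the conditional mean. Second, the optimal filter for a general class is not claimed to be computable in polynomial time, although Theorem 2 applies to any Lipschitz filter that is. Third, when $S$ is unknown we use a minimal signal condition, as is usual for oracle properties. Extending the bound to several decision stages remains open.

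## Appendix A Technical conditions

**Condition A.1.** For all $i$ and $j$, $|x_{ij}|\le K$ and $|x_i^T\alpha_0|\le K$. Moreover, $\|Xv\|^2\ge n\|v\|^2/K$ whenever $\|v\|_1\le4\sqrt s\|v\|$, and $\sum_i(z_i^Tu)^4\le Kn\|u\|^4$ for all $u$.

**Condition A.2.** The pilot fraction satisfies $\eta\to0$ and $b_n:=\eta^{-2}s_\beta s\log p=o(\sqrt n)$.

**Condition A.3.** The vector $\beta_0$ is supported on $S$. Either $S$ is prespecified or $\min_{j\in S}|\beta_{0j}|\ge2n^{-1/4}$.

A suitable $\eta$ exists whenever $s_\beta s\log p=o(\sqrt n)$. By Condition A.1 and the Cauchy–Schwarz inequality,

$$
\Big\|\sum_iw_iz_iz_i^T\Big\|\le\sqrt{Kn}\,\|w\|\qquad\text{for all }w\in\mathbb R^n. \tag{16}
$$

We use four standard facts. For (F2) and (F3), see Ledoux (2001).

**(F1)** (Fan, 1953.) Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space and $\mathcal Y$ a convex set. If $P(x,y)$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yP=\sup_y\min_xP$.

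**(F2)** If $V$ is Gaussian with covariance $b^2I$, $b\le1$, then $\Pr(V\in E)\Pr\{\operatorname{dist}(V,E)\ge t\}\le e^{-t^2/4}$. Also $\Pr(\|\xi\|>2\sqrt n)\le e^{-n/2}$.

**(F3)** If $V$ has $n$ independent coordinates and $d_H$ is Hamming distance, then $\Pr(V\in E)\Pr\{d_H(V,E)\ge k\}\le e^{-k^2/(2n)}$.

**(F4)** For Borel $\phi:\mathbb R^n\to[0,1]$, we have $\{E\phi(v+\gamma\xi)\}^2\le e^{\|v-v'\|^2/\gamma^2}E\phi(v'+\gamma\xi)$. This is the Cauchy–Schwarz inequality applied to the likelihood ratio.

## Appendix B Proof of Proposition 3.1

The proof adapts four known devices: the splitting of a Gaussian observation (Nemirovski, 2000), the updates of multigroup learning (Hébert-Johnson et al., 2018; Tosh and Hsu, 2022), randomized smoothing (Cohen, Rosenfeld and Kolter, 2019), and the regularization of Lasry and Lions (1986).

Write $\Lambda_k=\Lambda_{a^k}$ and $r_k(\mu)=E\Lambda_k\{f^k(\mu+\xi),\xi\}$. For $\theta\in[-B,B]^n$,

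$$
|\Lambda_k(\theta,w)-\Lambda_k(\theta,w')|\le2B\sqrt n\|w-w'\|,\qquad |\Lambda_k(\theta,w)|\le B^2n+2B\sqrt n\|w\|. \tag{17}
$$

In particular $\Lambda_k\{f^k(\mu+\xi),\xi\}$ has $L_2$ norm at most $3B^2n$, and $|r_k|\le3B^2n$.

*Step 1: a rule with exponentially small failure probability.* Let $V\sim N(\mu,\sigma_1^2I)$, where $\sigma_1^2=1-2\gamma^2$. We construct a randomized rule $\hat\theta(V)\in\mathcal C$, not depending on $\mu$, such that for every $\mu$,

$$
\Pr\Big[\max_k\{\Lambda_k(\hat\theta(V),V-\mu)-r_k(\mu)\}>26B\gamma n\Big]\le e^{-\kappa n}. \tag{18}
$$

Draw independent standard Gaussian vectors $\xi^0,\dots,\xi^m$, where $m=\lceil e^{13\kappa n/\gamma^2}\rceil$. Put

$$
V_1=V+\gamma\xi^0,\qquad V_2=V-(\sigma_1^2/\gamma)\xi^0,\qquad w=V_1-\mu,\qquad \hat w=V_1-V_2 .
$$

Then $V_1$ and $V_2$ are independent, $w\sim N(0,(1-\gamma^2)I)$, and $w-\hat w=V_2-\mu$ has covariance at most $\gamma^{-2}I$. Form the list

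$$
\mathcal L=\{f^k(V_1+\gamma\xi^j):k\le N,\ 1\le j\le m\}.
$$

Start from a fixed $\theta\in\mathcal C$. While there are $k$ and $\theta'\in\mathcal L$ with $\Lambda_k(\theta,\hat w)>\Lambda_k(\theta',\hat w)+15B\gamma n$, take the first such pair and replace $\theta$ by the projection of $\theta+a^k\circ(\theta'-\theta)$ onto $\mathcal C$. Make at most $T_0=\lceil4B/\gamma\rceil$ updates, and call the result $\hat\theta(V)$.

We use three events.

(i) *The list contains a good candidate for each $k$.* Let

$$
E_k=\{v:\Lambda_k(f^k(v),v-\mu)\le r_k(\mu)+\gamma n\},\qquad p_k(v)=\Pr(v+\gamma\xi\in E_k).
$$

Cantelli's inequality gives $Ep_k(V_1)\ge2c$, where $2c=\gamma^2/(\gamma^2+9B^4)$. Hence $\Pr\{p_k(V_1)\ge c\}\ge c$. By (F2) with $t^2=12\kappa n$, and (F4),

$$
p_k(V_1)\ge c^2e^{-12\kappa n/\gamma^2}
$$

outside an event of probability $c^{-1}e^{-3\kappa n}$. When this inequality holds, the conditional probability that no $V_1+\gamma\xi^j$ lies in $E_k$ is at most $\exp(-c^2e^{\kappa n/\gamma^2})$.

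All $\|\xi^j\|$ are at most $2\sqrt n$, except with probability $(m+1)e^{-n/2}$. Outside these exceptional events, (17) shows that for each $k$ there is $\theta^k\in\mathcal L$ with $\Lambda_k(\theta^k,w)\le r_k(\mu)+5B\gamma n$.

(ii) *The comparisons are accurate.* At most $(N^2m+1)^{T_0}$ vectors can be reached by at most $T_0$ updates with arbitrary pairs $(k,\theta')$. These vectors and $\mathcal L$ are independent of $V_2$. For each such vector $\theta$, and each $k$, the difference $\Lambda_k(\theta,\hat w)-\Lambda_k(\theta,w)$ is conditionally centered Gaussian with standard deviation at most $2B\sqrt n/\gamma$. By a union bound, all these differences are at most $B\gamma n$ in absolute value, except with probability $C\exp(C\kappa n-\gamma^4n/8)$, where $C=C(B,\gamma)$.

(iii) *The target is near $\mathcal C$.* Write $w=(1-\gamma^2)^{1/2}\xi'$. By (F2), $\operatorname{dist}(\xi',\mathcal C)\le2\gamma\sqrt n$ and $\|\xi'\|\le2\sqrt n$, except with probability $2e^{-\gamma^2n/4}+e^{-n/2}$. The projection $w_{\mathcal C}$ of $w$ onto $\mathcal C$ then satisfies $\|w-w_{\mathcal C}\|\le3\gamma\sqrt n$.

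Choose $\kappa\le1$ small enough that, for large $n$, these events hold together for all $k$ with probability at least $1-e^{-\kappa n}$. On their intersection, every update satisfies

$$
\Lambda_k(\theta,w_{\mathcal C})-\Lambda_k(\theta',w_{\mathcal C})>(15-2-12)B\gamma n=B\gamma n .
$$

Convexity of the square in each coordinate gives

$$
\|\theta+a^k\circ(\theta'-\theta)-w_{\mathcal C}\|^2\le\|\theta-w_{\mathcal C}\|^2-\{\Lambda_k(\theta,w_{\mathcal C})-\Lambda_k(\theta',w_{\mathcal C})\},
$$

and projection does not increase the left side. Initially $\|\theta-w_{\mathcal C}\|^2\le4B^2n$, so the procedure stops after fewer than $T_0$ updates. Comparing its output with $\theta^k$ gives $\Lambda_k(\hat\theta,w)\le r_k(\mu)+22B\gamma n$. Since $\|w-(V-\mu)\|\le2\gamma\sqrt n$, (18) follows from (17).

*Step 2: a rule that tolerates perturbations.* Put $\bar\theta(v)=E\hat\theta(v+\gamma\xi)\in\mathcal C$. Let $\phi_\mu(v)$ be the probability of the event in (18) when $V=v+\gamma\xi$. Since $\sigma_0^2+\gamma^2=\sigma_1^2$, we have $E\phi_\mu(\mu+\sigma_0\xi)\le e^{-\kappa n}$. Hence

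$$
\mathcal T_\mu=\{u:\phi_\mu(u)\le e^{-\kappa n/2},\ \|u-\mu\|\le2\sqrt n\}
$$

contains $\mu+\sigma_0\xi$ with probability at least $1-2e^{-\kappa n/2}$.

For $u\in\mathcal T_\mu$, define

$$
l_{\mu,u}(\theta)=\max_k\{\Lambda_k(\theta,u-\mu)-r_k(\mu)\}.
$$

This function is convex on $\mathcal C$ and bounded in absolute value by $8B^2n$. If $\|v-u\|^2\le\kappa\gamma^2n/4$, then (F4) gives $\phi_\mu(v)\le e^{-\kappa n/8}$. Jensen's inequality and (17) then give, for large $n$,

$$
l_{\mu,u}\{\bar\theta(v)\}\le26B\gamma n+2B\sqrt n(\|v-u\|+\gamma\sqrt n)+8B^2ne^{-\kappa n/8}\le30B\gamma n .
$$

For all other $v$, use the bound $8B^2n$. With $K_1=32B^2/(\kappa\gamma^2)$, we obtain

$$
l_{\mu,u}\{\bar\theta(v)\}\le30B\gamma n+K_1\|v-u\|^2\qquad\text{for all }\mu,\ u\in\mathcal T_\mu,\ v\in\mathbb R^n. \tag{19}
$$

*Step 3: a Lipschitz rule.* Define

$$
\Psi(\theta,v)=\sup_{\mu,\ u\in\mathcal T_\mu}\{l_{\mu,u}(\theta)-K_1\|v-u\|^2\}.
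$$

The function $\Psi(\theta,v)+K_1\|v\|^2$ is finite, lower semicontinuous and jointly convex. Let $(f(y),v(y))$ be the unique minimizer over $\mathcal C\times\mathbb R^n$ of the strongly convex function

$$
\Psi(\theta,v)+(\gamma/B)\|\theta\|^2+2K_1\|v-y\|^2 .
$$

Adding the strong convexity inequalities at the minimizers for $y$ and $y'$ gives

$$
2(\gamma/B)\|f(y)-f(y')\|^2+2K_1\|v(y)-v(y')\|^2\le4K_1\{v(y)-v(y')\}^T(y-y').
$$

It follows that $f$ is Lipschitz with constant $L=(K_1B/\gamma)^{1/2}$.

By (19), the objective at $(\bar\theta(y),y)$ is at most $31B\gamma n$. Thus, for $y\in\mathcal T_\mu$,

$$
l_{\mu,y}\{f(y)\}\le\Psi\{f(y),v(y)\}+K_1\|v(y)-y\|^2\le31B\gamma n .
$$

Take $y=\mu+\sigma_0\xi$ and integrate. By (17) and the Cauchy–Schwarz inequality, the event $y\notin\mathcal T_\mu$ contributes at most $B\gamma n$ for large $n$. Replacing the second argument $\sigma_0\xi$ of $\Lambda_k$ by $\xi$ costs at most $2B(1-\sigma_0)n\le2B\gamma n$. This proves (11). ∎

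## Appendix C Proof of Theorem 1

We use the van Trees argument (Gill and Levit, 1995) after integrating out the baseline. The density $\nu(t)=15(1-t^2/m^2)^2/(16m)$ on $[-m,m]$ has Fisher information $10/m^2$. Let $b\in\mathbb R^{s_\beta}$ have independent coordinates with density $\nu$ in an orthonormal eigenbasis of $G$, and write $\bar\nu$ for its density.

Fix $Q\in\operatorname{co}\mathcal Q$. Draw $U^\circ\sim Q$ independently of $b$, and set

$$
V=U^\circ+\varepsilon\xi,\qquad \beta_{0S}=\beta_S^*+b/\sqrt n,\qquad U_i=V_i-\pi_iz_i^Tb/\sqrt n .
$$

The vector subtracted from $V$ has norm at most $K^{1/4}m\sqrt{s_\beta}\le\varepsilon\sqrt n$. Given $b$, $\xi$ and the mixture component, the law of $U$ therefore belongs to $\mathcal Q^{3\varepsilon}$ whenever $\|\xi\|\le2\sqrt n$.

We have $Y_i-A_ix_i^T\beta^*=V_i+W_iz_i^Tb/\sqrt n$. The gradient in $b$ of the log joint density of $b$ and the data is thus

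$$
\mathcal S=\nabla\log\bar\nu(b)-\frac1{\sqrt n}\sum_iW_iz_i\,\partial_i\log q(V).
$$

The variables $b$, $V$, $W_1,\dots,W_n$ are independent, and the $W_i$ are centered. Hence

$$
E\mathcal S\mathcal S^T=M(Q,\varepsilon)+10m^{-2}I,\qquad Eb\mathcal S^T=-I .
$$

For any bounded vector statistic $T$, integration in $b$ gives $ET\mathcal S^T=0$. The matrix Cauchy–Schwarz inequality yields

$$
E(T-b)(T-b)^T\succeq\{M(Q,\varepsilon)+10m^{-2}I\}^{-1}.
$$

Take $T$ to be $\sqrt n(\hat\beta-\beta^*)_S$, with its coordinates in the eigenbasis clipped to $[-m,m]$. Then $(T-b)^TG(T-b)\le\min(\ell_G,4m^2)$. The event $\|\xi\|>2\sqrt n$ contributes at most $4m^2e^{-n/2}$ to the average risk. Taking the supremum over $Q$ completes the proof. ∎

## Appendix D Proof of Theorem 2

The following lemma is proved in Appendix G.

**Lemma 1.** Assume Conditions A.1–A.3 and $E\|U\|^2=O(n)$. With probability tending to 1, $\hat S=S$ and

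$$
\|\hat\alpha-\alpha_0\|_1\le Cs\lambda_1,\qquad 
\|X(\hat\alpha-\alpha_0)\|^2\le\frac{Cs\log p}\eta,\qquad 
\|\tilde\beta-\beta_0\|^2\le\frac{Cb_n}n .
$$

Work on this $\mathcal F$-measurable event, conditionally on $\mathcal F$. Constants may depend on $K,B,L,\tau$. Put $d_i=x_i^T(\beta_0-\tilde\beta)$, so that $R=U+A\circ d$. Both $\|d\|^2$ and $\|\hat\Delta-\Delta\|^2$ are at most $Cb_n$.

By (6), $\psi$ and $D=(D_i)$ have bounded coordinates, $\psi$ is Lipschitz, and $\tau\psi$ takes values in $\mathcal C$. The map $D$ is also Lipschitz, since the Cauchy–Schwarz inequality in each coordinate gives

$$
\|D(y)-D(y')\|^2\le\tau^{-4}E\|f(y+\tau\xi)-f(y'+\tau\xi)\|^2\le\tau^{-4}L^2\|y-y'\|^2 .
$$

It follows from (16) that

$$
\|\hat H-H_0\|+\|\hat\Omega-\Omega_0\|\le C\sqrt{b_n/n},\qquad 
\Big\|\sum_iw_id_iz_i\Big\|\le C\sqrt{b_n}\,\|w\|\quad(w\in\mathbb R^n). \tag{20}
$$

By (7), with sums over $I_1$,

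$$
n\hat H(\hat\beta-\beta_0)_S=\sum W_i\psi_i(U)z_i+T_1+T_2-T_3,
$$

where

$$
T_1=\sum(\pi_i-\hat\pi_i)\psi_i(R)z_i,\quad 
T_2=\sum W_i\{\psi_i(R)-\psi_i(U)\}z_i,\quad 
T_3=\sum\hat\Delta_iD_i(R)d_iz_i .
$$

*Step 1: the propensity score.* Taylor's theorem gives

$$
\pi_i-\hat\pi_i=\hat\Delta_ix_i^T(\alpha_0-\hat\alpha)+O[\{x_i^T(\hat\alpha-\alpha_0)\}^2].
$$

Since $\tau\psi(R)\in\mathcal C$, each coordinate of $T_1$ is bounded by

$$
C\sqrt{n\log p}\,\|\hat\alpha-\alpha_0\|_1+C\|X(\hat\alpha-\alpha_0)\|^2\le Cs\log p/\eta .
$$

Thus $\|T_1\|\le Cb_n=o(\sqrt n)$.

*Step 2: linearization.* For a function of $(A_i)_{i\in I_1}$, let $E_i$ average over $A_i$. Let $\nabla_i$ be the difference between its values at $A_i=1$ and $A_i=0$. Put $g_i=\psi_i(R)-\psi_i(U)$. Since $g_i=E_ig_i+W_i\nabla_ig_i$,

$$
T_2=\sum W_i(E_ig_i)z_i+\sum W_i^2(\nabla_ig_i)z_i . \tag{21}
$$

Fix a coordinate $j$ and put $G_i=z_{ij}E_ig_i$, which does not depend on $A_i$. For $i\ne k$, expanding $G_i$ in $W_k$ and $G_k$ in $W_i$ gives

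$$
E(W_iG_iW_kG_k)=\Delta_i\Delta_kE(\nabla_kG_i\,\nabla_iG_k).
$$

By the Cauchy–Schwarz and Jensen inequalities,

$$
E\Big(\sum W_iG_i\Big)^2\le K^2\Big(E\|g\|^2+\sum_kE\|\nabla_kg\|^2\Big)\le C\|d\|^2,
$$

because $\|g\|\le C\|d\|$ and $\|\nabla_kg\|\le C|d_k|$. The first sum in (21) therefore has norm $O_p(\sqrt{s_\beta b_n})=o_p(\sqrt n)$.

For the second sum, integrate $D_i$ along the $i$th coordinate. This gives $\nabla_ig_i=d_i\{D_i(R)+O(|d_i|)\}$. Hence $\nabla_ig_i=d_i\{D_i(U)+w_i\}$ for a vector $w$ with $\|w\|\le C\sqrt{b_n}$. By (20), the second sum in (21), minus $T_3$, equals

$$
\sum(W_i^2-\Delta_i)D_i(U)d_iz_i
$$

up to a vector of norm $O(b_n)$. The displayed sum has independent centered terms, and its expected squared norm is at most $Cs_\beta b_n$. Thus $\|T_2-T_3\|=o_p(\sqrt n)$.

*Step 3: conclusion.* The vector $n^{-1/2}\sum W_i\psi_i(U)z_i$ has norm $O_p(\sqrt{s_\beta})$. By (20), replacing $\hat H^{-1}$ by $H_0^{-1}$ costs $O_p(\sqrt{s_\beta b_n/n})=o_p(1)$. This proves (12), and (20) gives the consistency of $\hat\Sigma$.

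Given $\mathcal F$, the variable $u^T\zeta_n$ is a sum of independent centered terms with total variance $u^T\Sigma_0u$. By Condition A.1, their fourth moments sum to $O(1/n)$. Lyapunov's theorem proves (b). ∎

## Appendix E Proof of Theorem 3 and its corollaries

The construction uses $\hat S$. By Lemma 1 we may analyze it with $S$ in place of $\hat S$. The filter then depends only on $(I_0,\hat\alpha)$, which is independent of $U$. We condition on this pair, and assume that $\hat\alpha$ satisfies the bounds of Lemma 1. In this appendix, $C$ depends only on $(K,\varepsilon)$.

Let $B$ be a large constant, to be chosen, and put $\gamma=B^{-5}$. Let $\chi$ clip each coordinate to $[-B,B]$. For large $B$, we have $E(|\xi_1|-B)_+^2\le\gamma^2/4$, so $\|\xi-\chi(\xi)\|\le\gamma\sqrt n$ with probability at least $3/4$. Hoeffding's inequality and a union bound give $\Pr\{\chi(\xi)\notin\mathcal C\}\le2p^{-6}$. The set (5) therefore satisfies the hypothesis of Proposition 3.1.

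*Step 1: a filter for one model and one weighting.* Fix $k$ and $a\in[0,1]^n$. For Borel $f:\mathbb R^n\to[-B,B]^n$ and $Q\in\operatorname{co}\mathcal Q_k$, let

$$
P(f,Q)=E_Q\Lambda_a\{f(U+\varepsilon\xi),\xi\}=\sum_ia_i\int(f_i^2q+2\varepsilon f_i\,\partial_iq).
$$

These maps form a weak-star compact convex subset of $L_\infty(\mathbb R^n;\mathbb R^n)$. The function $P$ is affine in $Q$ and convex in $f$. It is weak-star lower semicontinuous in $f$, because $\partial_iq\in L_1$ and $\int f_i^2q$ is the supremum of $\int(2f_ig-g^2)q$ over bounded $g$.

For a given $Q$, the choice $f=\chi\{E(\xi\mid U+\varepsilon\xi)\}$ and Jensen's inequality give $P(f,Q)\le-\varepsilon^2\sum_ia_iJ_i(Q,\varepsilon)+\gamma^2n$. By (F1), there is a single map $f^{k,a}$ with

$$
\sup_{Q\in\mathcal Q_k}P(f^{k,a},Q)\le-\varepsilon^2\inf_{Q'\in\operatorname{co}\mathcal Q_k}\sum_ia_iJ_i(Q',\varepsilon)+\gamma^2n. \tag{22}
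$$

*Step 2: one stable filter.* Let $\mathcal N$ be the set of positive semidefinite $s_\beta\times s_\beta$ matrices of trace one. For $F\in\mathcal N$, Condition A.1 and Jensen's inequality give $\sum_i(z_i^TFz_i)^2\le Kn$. Take a $1/n$-net of $\mathcal N$ in nuclear norm, with at most $(3n)^{s_\beta^2}=e^{o(n)}$ elements. To each element $F$ attach the weights

$$
a_i=B^{-3}\min(\hat\Delta_iz_i^TFz_i,\ B^3).
$$

Apply Proposition 3.1 to the $e^{o(n)}$ pairs $(a,f^{k,a}(\varepsilon\,\cdot))$, and call the resulting map $\tilde f$. Set $f=\tilde f(\cdot/\varepsilon)$ and $\tau=\sigma_0\varepsilon$. This filter satisfies Condition 2.1.

Put $\Gamma_i=2D_i-\psi_i^2$. This is the criterion of score matching (Hyvärinen, 2005), which Feng et al. (2024) use to optimize the variance of $M$-estimators. By (6) and Jensen's inequality,

$$
\sum_ia_i\Gamma_i(y)\ge-\tau^{-2}E\Lambda_a\{f(y+\tau\xi),\xi\}.
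$$

Apply (11) with $\mu=y/\varepsilon$, integrate over $y\sim Q\in\mathcal Q_k$, and use (22) and $\tau\le\varepsilon$. We obtain

$$
E_Q\sum_ia_i\Gamma_i\ge\inf_{Q'\in\operatorname{co}\mathcal Q_k}\sum_ia_iJ_i(Q',\varepsilon)-CB^{-4}n .
$$

Multiply by $B^3$. Removing the truncation changes the weights $B^3a_i$ by at most $Kn/B^3$ in total. Since $|\Gamma_i|\le CB^2$ and $J_i\le\varepsilon^{-2}$, this costs at most $Cn/B$. Replacing $\hat\Delta$ by $\Delta$, and the net by $\mathcal N$, costs $o(n)$.

Define $\Gamma(y)=n^{-1}\sum_{i=1}^n\Delta_i\Gamma_i(y)z_iz_i^T$. We have shown that, for every $Q\in\mathcal Q_k$,

$$
\min_{F\in\mathcal N}\ \sup_{Q'\in\operatorname{co}\mathcal Q_k}\operatorname{tr}\big[F\{E_Q\Gamma-M(Q',\varepsilon)\}\big]\ge-C/B-o(1).
$$

The trace is linear in $F$ and concave in $Q'$. By (F1), for large $n$ there is $Q^*\in\operatorname{co}\mathcal Q_k$ with

$$
E_Q\Gamma\succeq M(Q^*,\varepsilon)-(2C/B)I. \tag{23}
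$$

*Step 3: concentration.* By (16) and the properties of $\psi$ and $D$ in Appendix D, there is $L_1=L_1(K,\varepsilon,B)$ such that

$$
\|\Gamma(y)\|\le L_1,\qquad\|\Gamma(y)-\Gamma(y')\|\le L_1\|y-y'\|/\sqrt n. \tag{24}
$$

Let $U^\circ=h+e\sim Q$, and put $e_i'=e_iI(|e_i|\le n^{1/16})$. Condition 3.1 gives $E\|e-e'\|^2\le Kn^{7/8}$. Replacing $e$ by $e'$ thus changes $\Gamma(U^\circ)$ by $o(1)$ in mean.

Fix a unit vector $u$. Changing at most $n^{3/4}$ coordinates of $e'$ within $[-n^{1/16},n^{1/16}]$ changes $u^T\Gamma(h+e')u$ by at most $2L_1n^{-1/16}$. By (F3), this variable is within $2L_1n^{-1/16}$ of its median, except with probability $4e^{-\sqrt n/2}$. It is bounded, so its mean and median differ by $o(1)$. A union bound over a $1/4$-net of the sphere, of size at most $9^{s_\beta}=e^{o(\sqrt n)}$, gives

$$
\|\Gamma(U^\circ)-E_Q\Gamma\|=o_p(1). \tag{25}
$$

*Step 4: the sandwich.* If the law of $U$ is in $\mathcal Q_k^r$, then $\|U-U^\circ\|\le r\sqrt n$ for some $U^\circ\sim Q\in\mathcal Q_k$. By (16), deleting the pilot terms from $\Gamma(U)$ changes it by $O(\sqrt{|I_0|/n})=o_p(1)$. Hence (23)–(25) give

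$$
\Xi:=2H_0-\Omega_0\succeq M(Q^*,\varepsilon)-\{2C/B+L_1r+o_p(1)\}I .
$$

Choose $B$ large and then $r$ small. By (10), $\Xi\succeq M(Q^*,\varepsilon)/(1+\delta)$ with probability tending to 1. The bound on $H_0$ follows from $H_0\succeq\Xi/2$. Moreover, since $H_0=(\Xi+\Omega_0)/2$,

$$
H_0\Xi^{-1}H_0-\Omega_0=\tfrac14(\Xi-\Omega_0)\Xi^{-1}(\Xi-\Omega_0)\succeq0 .
$$

Thus $\Sigma_0\preceq\Xi^{-1}$, which proves (13).

The map $x\mapsto\min(x^TGx,t)$ is bounded and $2\sqrt t$-Lipschitz, and $E(\zeta_n\zeta_n^T\mid\mathcal F)=\Sigma_0$. The risk bound follows from (12) and (13). ∎

*Proof of Corollary 4.1.* Theorem 3 bounds the left side of (14) by $(1+\delta)\limsup_nv_n(G,\varepsilon)$, for every $\varepsilon$ and $\delta$.

For the converse, apply Theorem 1 with $\beta_j^*=3n^{-1/4}$ for $j\in S$. For fixed $m$ and large $n$, all the parameters in that theorem satisfy Condition A.3. By (10),

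$$
\mathcal R_n(3\varepsilon,4m^2)\ge\frac{v_n(G,\varepsilon)}{1+10/(c_Km^2)}-o(1).
$$

Let $n\to\infty$, then $m\to\infty$, and then $\varepsilon\downarrow0$. ∎

*Proof of Corollary 4.2.* We have $(c^TM^{-1}c)^{-1}=\min_{c^Tu=1}u^TMu$. A member of $\operatorname{co}\mathcal Q$ corresponds to a finitely supported prior on $\mathcal H$. Given $y=h+\sigma_\varepsilon\xi$, the posterior mean of $h$ is $y+\sigma_\varepsilon^2\nabla\log q(y)$. Its Bayes risk in coordinate $i$ is $\sigma_\varepsilon^2-\sigma_\varepsilon^4J_i$.

Since $\mathcal H$ is bounded, estimators may be restricted to a box containing it. Then (F1) applies as in Step 1, and shows that the supremum of the weighted Bayes risks is $n\sigma_\varepsilon^2\rho_n(\sigma_\varepsilon;a)$. Exchanging the infima over $u$ and $Q$ gives (15). ∎

*Proof of Corollary 4.3.* Enlarging $\mathcal Q$ cannot decrease $v^*$. Conversely, apply Theorem 3 to the translates of $\mathcal Q$ by the centers of the covering balls, increasing $K$ if necessary. Fisher information is translation invariant, so all these models have the same $v_n$. For large $n$, their $r$-neighborhoods cover the $(r/2)$-neighborhood of the enlarged model. Corollary 4.1 now gives the reverse inequality.

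The sparse linear class is covered by $(Cp\sqrt n)^{s_\theta}=e^{o(n)}$ unit balls. ∎

## Appendix F Proof of Theorem 4

Let $\beta$ be supported on $S$ with $\|\beta-\beta^*\|\le2n^{-1/3}$, and put $d_i=x_i^T(\beta-\beta^*)$. Splitting the sum at $|d_i|=n^{-4/15}$, and using Conditions 5.1 and A.1, gives

$$
\frac1n\sum_i|d_i|I(|x_i^T\beta^*|\le|d_i|)\le Kn^{-8/15}+n^{4/5}\cdot\frac1n\sum_id_i^4\le17Kn^{-8/15}.
$$

Hence, uniformly over such $\beta$,

$$
\frac1n\sum_i\{(x_i^T\beta)_+-(x_i^T\beta^*)_+\}=\frac1n\sum_iI(x_i^T\beta^*>0)d_i+o(n^{-1/2}). \tag{26}
$$

Write $\bar e=n^{-1}\sum_ie_i$, and note that $\|c_n\|\le K^{1/4}$.

*Step 1: upper bound.* By Theorems 2 and 3, $\|\hat\beta-\beta_0\|=O_p(\sqrt{s_\beta/n})=o_p(n^{-1/3})$. Also $\|n^{-1}\sum_iW_iz_i\|=O_p(\sqrt{s_\beta/n})$. Applying (26) to $\hat\beta$ and $\beta_0$, and then (12), gives

$$
\sqrt n\{\hat V_n(\hat\beta)-V_n\}=\sqrt n\,\bar e+c_n^T\zeta_n+o_p(1).
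$$

The first term is $\mathcal F$-measurable and has variance $\sigma^2$. The second is conditionally centered with variance $c_n^T\Sigma_0c_n$. By (13), the truncated risk is at most $\sigma^2+(1+\delta)v_n(c_nc_n^T,\varepsilon)+o(1)$.

*Step 2: lower bound.* Fix $Q\in\operatorname{co}\mathcal Q$, and draw $h^\circ$ from the corresponding prior on $\mathcal H$. Put $u=M(Q,\varepsilon)^{-1}c_n$ and $\upsilon=c_n^Tu$. Both are bounded, by (10). Draw independent scalars $a$ and $b$ from the density $\nu$ of Appendix C, and set

$$
\beta_{0S}=\beta_S^*+bu/\sqrt n,\qquad h_i=h_i^\circ+\varepsilon\xi_i+(a-b\pi_iz_i^Tu)/\sqrt n .
$$

For large $n$, we have $\beta_0\in\mathcal B$, and $N(h,\sigma^2I)\in\mathcal Q^{3\varepsilon}$ except with probability $e^{-n/2}$. By (26),

$$
\sqrt n\{V_n-\hat V_n(\beta^*)\}=\vartheta+o_p(1),\qquad\vartheta=-\sqrt n\,\bar e+b\upsilon,
$$

uniformly in $Q$. With $V=h^\circ+\varepsilon\xi+e$, define

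$$
\mathcal S_a=\frac{\nu'(a)}{\nu(a)}+\frac{\sqrt n\,\bar e}{\sigma^2},\qquad 
\mathcal S_b=\frac{\nu'(b)}{\nu(b)}-\frac1{\sqrt n}\sum_iW_i(z_i^Tu)\,\partial_i\log q(V).
$$

The first is the derivative in $a$ of the log joint density of $a$ and the data, given $(h^\circ,\xi,b)$. The second is the corresponding derivative in $b$, given $a$. Thus $ET\mathcal S_a=ET\mathcal S_b=0$ for every bounded statistic $T$. By independence,

$$
E\mathcal S_a\mathcal S_b=0,\quad E\mathcal S_a^2=\sigma^{-2}+\frac{10}{m^2},\quad E\mathcal S_b^2=\upsilon+\frac{10}{m^2},\quad E\vartheta\mathcal S_a=-1,\quad E\vartheta\mathcal S_b=-\upsilon .
$$

Bessel's inequality gives

$$
E(T-\vartheta)^2\ge\frac1{\sigma^{-2}+10m^{-2}}+\frac{\upsilon^2}{\upsilon+10m^{-2}}\ge\sigma^2+\upsilon-\frac{10(\sigma^4+1)}{m^2}.
$$

Given an estimator $\hat V$, put $T'=\sqrt n\{\hat V-\hat V_n(\beta^*)\}$, and let $T$ be $T'$ clipped to $[-\sqrt t/2,\sqrt t/2]$. Considering separately the cases $|\vartheta|\le\sqrt t/2$ and $|\vartheta|>\sqrt t/2$ shows that

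$$
(T-\vartheta)^2\le\min\{(T'-\vartheta)^2,t\}+16\vartheta^4/t .
$$

For fixed $m$, $E\vartheta^4$ is bounded uniformly in $n$ and $Q$. The truncated minimax risk over $\mathcal Q^{3\varepsilon}$ is therefore at least

$$
\sigma^2+v_n(c_nc_n^T,\varepsilon)-10(\sigma^4+1)/m^2-C_m/t-o(1).
$$

Let $n$, $t$ and $m$ tend to infinity in that order, and then let $\varepsilon\downarrow0$. ∎

## Appendix G Proof of Lemma 1

Condition A.2 implies $s\lambda_1\to0$ and $\log p=o(\eta n)$. Write $\mathbb P_0=(\eta n)^{-1}\sum_{I_0}$. By Bernstein's inequality and a union bound, with probability tending to 1 every entry of

$$
\mathbb P_0W_ix_i,\qquad 
\mathbb P_0x_ix_i^T-\frac1nX^TX,\qquad 
\mathbb P_0A_ix_ix_i^T-\frac1n\sum_i\pi_ix_ix_i^T
$$

is at most $\lambda_1/2$ in absolute value. By Condition A.1 there is then $c>0$ such that

$$
\mathbb P_0(x_i^Tv)^2\ge\mathbb P_0A_i(x_i^Tv)^2\ge c\|v\|^2\qquad\text{whenever }\|v\|_1\le4\sqrt s\|v\|. \tag{27}
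$$

Put $v=\hat\alpha-\alpha_0$. The logistic loss has curvature bounded below on $[-K,K]$. Comparing the objective (3) at $\hat\alpha$ and $\alpha_0$ gives

$$
c'\,\mathbb P_0(x_i^Tv)^2+\tfrac12\lambda_1\|v\|_1\le2\lambda_1\sqrt s\,\|v\|
$$

for some $c'>0$. Thus (27) applies, and we get $\|v\|_1\le Cs\lambda_1$ and $\mathbb P_0(x_i^Tv)^2\le Cs\lambda_1^2$. It follows that

$$
\|Xv\|^2/n\le Cs\lambda_1^2+\lambda_1\|v\|_1^2\le C's\lambda_1^2 .
$$

Next, $\mathbb P_0U_i^2=O_p(1)$ by Markov's inequality. Hoeffding's inequality, given $I_0$ and $U$, yields $\|\mathbb P_0W_iU_ix_i\|_\infty=O_p(\lambda_1)$. The Cauchy–Schwarz inequality yields $\|\mathbb P_0(\pi_i-\hat\pi_i)U_ix_i\|_\infty=O_p(\sqrt s\lambda_1)$. Since $\sqrt s\lambda_1=o(\lambda_2)$, the vector $\beta_0$ is feasible in (4) with probability tending to 1.

On that event, $v=\check\beta-\beta_0$ satisfies $\|v\|_1\le2\sqrt{s_\beta}\|v\|$ and

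$$
\mathbb P_0A_i(1-\hat\pi_i)(x_i^Tv)^2\le2\lambda_2\|v\|_1 .
$$

The factors $1-\hat\pi_i$ are bounded below, so (27) gives $\|v\|^2\le Cs_\beta\lambda_2^2=Cb_n/n=o(n^{-1/2})$. Condition A.3 now implies $\hat S=S$, and then $\|\tilde\beta-\beta_0\|\le\|v\|$. ∎
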